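# ON RANK-ONE QUASI-NEWTON METHODS WITH A FIXED PARAMETER FOR MINIMIZING A CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forsgren and Odland characterized the symmetric rank-one updates for which an exact linesearch quasi-Newton method follows the method of conjugate gradients on a quadratic function. These updates have a parameter $\gamma$. Positive definiteness is preserved on two intervals, one with $\gamma>1$ and one with $\gamma<0$, and on a quadratic both give the same iterates. We ask whether the choice matters on other convex functions when $\gamma$ is kept fixed.

It decides whether convergence is guaranteed. For $\gamma>1$, the method minimizes every differentiable convex function with bounded level sets, with Wolfe or exact linesearch. On convex polynomials and in $\ell_q$-regression, it converges linearly at a rate independent of the data. With exact linesearch, the R-order at a nondegenerate minimizer is larger than one, without restarts. For every $\gamma<0$, there is a strongly convex function of three variables on which all matrices are positive definite and all linesearches exact, but the iterates converge to a nonstationary point.

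## 1. Introduction

We consider a family of quasi-Newton methods applied to the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x),\tag{P}$$

where $f$ is convex and differentiable. At the iterate $x_k$, with gradient $g_k$, the search direction solves $B_kp_k=-g_k$. The matrix is then updated by

$$B_{k+1}=B_k-\frac{(\gamma g_{k+1}-g_k)(\gamma g_{k+1}-g_k)^T}{(\gamma-1)\,p_k^Tg_k}.\tag{1}$$

For a strictly convex quadratic and exact linesearch, Forsgren and Odland [8, Sections 4.1 and 6] show that the symmetric rank-one updates which reproduce the preconditioned method of conjugate gradients have this form. Positive definiteness is preserved exactly when $\gamma>1$ or $\hat\gamma<\gamma<0$, where $\hat\gamma$ depends on the iteration. They leave nonquadratic functions for future work.

Their setting cannot distinguish the two intervals, since the iterates do not depend on $\gamma$. We ask what happens on (P) for a fixed $\gamma$. It is not evident that any value works, because (1) does not contain the steplength and so never measures the size of the curvature. Our answer has four parts.

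- Every $\gamma>1$ gives convergence if the initial level set is bounded. The gradient need not be Lipschitz or Hölder continuous (Proposition 3.3).
- With $\gamma=1+1/n$ and Wolfe linesearch, the optimality gap is reduced by a factor $\varepsilon$ in $O(n^2d^4\log(1/\varepsilon))$ iterations for convex polynomials of degree $d$. For $\ell_q$-regression with $1<q<\infty$, the bound is $O_q(n^{\max\{2,q/(q-1)\}}\log(1/\varepsilon))$. The data enter only through an additive logarithmic term (Corollary 4.4).
- For $\gamma>1$ and exact linesearch, the R-order is larger than one if the Hessian is positive definite and Lipschitz continuous near the minimizer (Proposition 5.2).
- Every $\gamma<0$ can fail on a strongly convex function with Lipschitz continuous gradient, without loss of positive definiteness (Proposition 6.1).

Scaled secant conditions go back at least to Huang [9], and positive definite rank-one updates were studied by Kleinmichel [11] and Spedicato [15]. For exact linesearch and $\gamma>1$, update (1) is a scalar multiple of one of Kleinmichel's updates. His $n$-step quadratic convergence result concerns restarted variants. Recent rates for the classical symmetric rank-one update use regularization [16]. We use neither device.

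For the BFGS method, Powell [13] proved convergence on twice continuously differentiable convex functions with bounded level sets. Ding, Jin, Yang and Zhou [7] obtain the rate $O(1/k)$ for a Lipschitz continuous gradient. Under the Polyak–Łojasiewicz inequality they obtain a linear rate, which depends on the condition number. A linear rate for powers of the Euclidean norm of a consistent residual is given in [10]. We know of no earlier linear rate for a linesearch quasi-Newton method that is uniform over the classes above. Cutting-plane methods have such rates for all convex functions [12], so we claim no new bound on oracle complexity.

Two ingredients of our analysis have precedents. Comparing determinants with norms is classical, both for BFGS [13] and for Shor's space dilation methods [14]. Evaluating the matrix along $x_k-x^*$, and bounding the resulting term by a Taylor estimate along rays, appears in Xie's analysis of BFGS [17], which is the closest work in technique. Its radial results allow certain nonsmooth functions, use a quadratic Taylor estimate, and give convergence without a rate. For (1), the corresponding recursion turns out to be multiplicative. This is what gives linear rates and removes the need for a quadratic estimate.

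Section 2 states the method. Convergence for $\gamma>1$ is proved in Section 3, and iterations are counted in Section 4. Section 5 treats the local rate, Section 6 gives the counterexample, and Section 7 concludes.

## 2. Background

We assume that $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded and fix a minimizer $x^*$. Being convex and differentiable, $f$ has a continuous gradient.

**Definition 2.1 (Steps).** Fix $c_1\in(0,1)$ and $c_2\in[0,1)$. A step $x_{k+1}=x_k+\theta_kp_k$ with $\theta_k>0$ is a *Wolfe step* if

$$f(x_{k+1})\le f(x_k)+c_1\theta_kg_k^Tp_k,\qquad g_{k+1}^Tp_k\ge c_2g_k^Tp_k.\tag{W}$$

It is *exact* if $g_{k+1}^Tp_k=0$.

Along a descent direction, exact steps exist, and Wolfe steps exist if $c_1<c_2$. Both kinds decrease $f$ and satisfy the second inequality of (W).

> **Algorithm 1.** The rank-one method with fixed parameter $\gamma\ne1$.
>
> Choose $x_0$ and $B_0=B_0^T\succ0$. For $k=0,1,\dots$, as long as $g_k\ne0$:
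> 1. Solve $B_kp_k=-g_k$.
> 2. Take a Wolfe step or an exact step $x_{k+1}=x_k+\theta_kp_k$.
> 3. Compute $B_{k+1}$ from (1).

The algorithm is invariant under linear changes of variables, with $B_0$ transformed accordingly. We write

$$s_k=\theta_kp_k,\quad y_k=g_{k+1}-g_k,\quad u_k=\gamma g_{k+1}-g_k,\quad a_k=g_k^TB_k^{-1}g_k,$$

so that $B_{k+1}=B_k+u_ku_k^T/((\gamma-1)a_k)$. For $\gamma>1$ this gives $B_{k+1}\succeq B_k\succ0$. After an exact step, $u_k^Ts_k=y_k^Ts_k=\theta_ka_k$, and hence

$$B_{k+1}s_k=\frac{\gamma\theta_k}{\gamma-1}\,y_k.\tag{2}$$

In particular, an exact step destroys positive definiteness if $0\le\gamma<1$.

Progress is measured by

$$v_k=x_k-x^*,\quad \Delta_k=f(x_k)-f(x^*),\quad \ell_k=1-\frac{\Delta_{k+1}}{\Delta_k},\quad \Lambda_k=\log\frac{\Delta_0}{\Delta_k}.$$

We have $\sum_{i<k}\ell_i\le\Lambda_k$, and convexity gives $g_k^Tv_k\ge\Delta_k$. The Bregman distance $D(z,x)=f(z)-f(x)-\nabla f(x)^T(z-x)\ge0$ satisfies

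$$\begin{aligned}D(x_{k+1},x_k)&\le(1/c_1-1)(\Delta_k-\Delta_{k+1})&&\text{for a Wolfe step},\\ D(x_k,x_{k+1})&=\Delta_k-\Delta_{k+1}&&\text{for an exact step}.\end{aligned}\tag{3}$$

Finally, for vectors $g,h$ and a scalar $c\ne1$, expansion shows that

$$gg^T+\frac{(ch-g)(ch-g)^T}{c-1}=\frac{c}{c-1}(h-g)(h-g)^T+c\,hh^T.\tag{4}$$

## 3. Convergence for $\gamma>1$

The analysis is based on the scaled quantities

$$C_k=a_kB_k,\qquad E_k=C_k-g_kg_k^T,\qquad \delta_{k+1}=1-\gamma\frac{a_{k+1}}{a_k}.$$

For a quadratic and exact steps, $\delta_k$ is the factor in [8] that relates $p_k$ to the conjugate gradient direction. The next lemma is algebraic. It uses only (1) and the second inequality of (W).

**Lemma 3.1.** *Consider iteration $k$ of Algorithm 1, with $\gamma>1$ and $g_{k+1}\ne0$. Then $E_k\succeq0$, $E_kp_k=0$ and $0<\delta_{k+1}<1$. In addition,*

$$C_{k+1}=(1-\delta_{k+1})\Big(\frac1\gamma E_k+\frac{y_ky_k^T}{\gamma-1}+g_{k+1}g_{k+1}^T\Big),\tag{5}$$

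$$\delta_{k+1}\det B_{k+1}=\frac{\gamma}{\gamma-1}\Big(\frac{y_k^Tp_k}{a_k}\Big)^2\det B_k.\tag{6}$$

*Proof.* The Cauchy–Schwarz inequality gives $E_k\succeq0$, and $E_kp_k=-a_kg_k+a_kg_k=0$. By (1) and (4),

$$a_kB_{k+1}-\gamma g_{k+1}g_{k+1}^T=C_k-g_kg_k^T+\frac{\gamma}{\gamma-1}y_ky_k^T.\tag{7}$$

Multiplication by $a_{k+1}/a_k=(1-\delta_{k+1})/\gamma$ gives (5).

The left-hand side of (7) has determinant $a_k^n\delta_{k+1}\det B_{k+1}$. Since $g_k^TC_k^{-1}g_k=1$, the determinant formula for a rank-two modification shows that the right-hand side has determinant $\frac{\gamma}{\gamma-1}(y_k^TC_k^{-1}g_k)^2\det C_k$. As $C_k^{-1}g_k=-p_k/a_k$, this is (6).

By (W), $y_k^Tp_k\ge(1-c_2)a_k>0$, so (6) gives $\delta_{k+1}>0$. Finally, $a_{k+1}>0$ gives $\delta_{k+1}<1$. ∎

Thus a small $\delta_k$ increases the determinant, while a large $\delta_k$ shrinks $C_k$. We will show that neither can go on for long without progress in $f$. Let

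$$G^2=\max_{x\in\mathcal L}\nabla f(x)^TB_0^{-1}\nabla f(x),\qquad R^2=v_0^TB_0v_0,\qquad \chi=\frac{GR}{\Delta_0}\ge1,$$

and let

$$\Gamma=\frac{\gamma+1}{\gamma-1},\qquad \beta=\frac{(\gamma-1)\gamma^{n-1}}{(1-c_2)^2},\qquad r_k=\frac{|y_k^Tv_{k+1}|}{\Delta_k},\qquad S_k=\sum_{i=1}^k\log\frac1{1-\delta_i}.$$

**Proposition 3.2.** *Consider Algorithm 1 with $\gamma>1$. For every $k$ such that $g_k\ne0$,*

$$S_k\le2\Lambda_k+2\log\chi+\frac1{\gamma-1}\sum_{i=0}^{k-1}r_i^2,\tag{8}$$

$$\sum_{i=1}^k\log\frac1{\beta\delta_i}\le nS_k+2n\log(\Gamma\chi),\tag{9}$$

$$k\le(n+\beta)S_k+2n\log(\Gamma\chi).\tag{10}$$

*Proof.* Let $T_i=v_i^TE_iv_i\ge0$. Since $E_ip_i=0$, we also have $T_i=v_{i+1}^TE_iv_{i+1}$. Evaluating (5) along $v_{i+1}$ therefore gives

$$T_{i+1}+\delta_{i+1}(g_{i+1}^Tv_{i+1})^2=(1-\delta_{i+1})\Big(\frac{T_i}{\gamma}+\frac{r_i^2\Delta_i^2}{\gamma-1}\Big).$$

Use $g_{i+1}^Tv_{i+1}\ge\Delta_{i+1}$, and add the inequality $(1-\delta_{i+1})\Delta_{i+1}^2\le(1-\delta_{i+1})\Delta_i^2$. This yields

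$$T_{i+1}+\Delta_{i+1}^2\le(1-\delta_{i+1})\Big(1+\frac{r_i^2}{\gamma-1}\Big)(T_i+\Delta_i^2).$$

Moreover, $T_0+\Delta_0^2\le v_0^TC_0v_0=a_0R^2\le\chi^2\Delta_0^2$. Taking logarithms and summing over $i<k$ proves (8).

Next, $u_iu_i^T\preceq(\gamma+1)^2G^2B_0$ and $a_{i+1}<a_i/\gamma$, so that

$$C_{i+1}\preceq\frac1\gamma\big(C_i+(\gamma-1)\Gamma^2G^2B_0\big).$$

As $C_0\preceq G^2B_0$, induction gives $C_k\preceq\Gamma^2G^2B_0$. Since $\Delta_0^2\le a_0R^2$, it follows that $\det C_k/\det C_0\le(\Gamma\chi)^{2n}$. On the other hand, (6) and (W) give

$$\frac{\det C_i}{\det C_{i-1}}\ge\Big(\frac{1-\delta_i}{\gamma}\Big)^n\frac{\gamma(1-c_2)^2}{(\gamma-1)\delta_i}=\frac{(1-\delta_i)^n}{\beta\delta_i}.$$

The two bounds prove (9). Finally, (10) follows from (9) and

$$\log\frac1{\beta\delta_i}\ge1-\beta\delta_i\ge1-\beta\log\frac1{1-\delta_i}.\qquad∎$$

**Proposition 3.3.** *Consider Algorithm 1 with $\gamma>1$. Either it terminates at a minimizer, or $f(x_k)\to f(x^*)$.*

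*Proof.* Suppose that the algorithm does not terminate and that $\Delta_k$ decreases to a positive limit. By (3), every limit point $(x,z)$ of the pairs $(x_k,x_{k+1})$ has $D(z,x)=0$ or $D(x,z)=0$. If $D(z,x)=0$, then $z$ minimizes $D(\cdot,x)$, so $\nabla f(z)=\nabla f(x)$. The other case is symmetric.

Compactness of $\mathcal L$ now gives $y_k\to0$, and hence $r_k\to0$. As $\Lambda_k$ is bounded, (8) gives $S_k=o(k)$, which contradicts (10). ∎

## 4. Results on the number of iterations

To obtain a rate, it remains to bound $r_k$ by the relative decrease $\ell_k$. For this we need information about $f$ only along lines through $x^*$.

**Definition 4.1 (Radial smoothness).** Let $0<\nu\le1$ and $L\ge1$. The function $f$ is *$(\nu,L)$-radially smooth* if, for all $x\in\mathcal L$ and $|t|\le1/L$,

$$D\big(x+t(x-x^*),x\big)\le(L|t|)^{1+\nu}\big(f(x)-f(x^*)\big).\tag{11}$$

This is a two-sided, scale-free Hölder version of the inward model condition of [17]. It involves no norm. For example, every strictly convex quadratic satisfies it with $\nu=L=1$, whatever its condition number.

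**Proposition 4.2.** *Consider Algorithm 1 with $\gamma>1$ and Wolfe steps. Assume that $f$ is $(\nu,L)$-radially smooth, and let $A=2(n+\beta)L^2/((\gamma-1)c_1^2)$. For every $k$ such that $g_k\ne0$,*

$$k\le\Big(A^{\frac{1+\nu}{2\nu}}+4(n+\beta)\Big)\log\frac{\Delta_0}{\Delta_k}+8(n+\beta)\log(\Gamma\chi).\tag{12}$$

*In particular, if $\gamma=1+1/n$ and $0<\varepsilon<1$, then $\Delta_k\le\varepsilon\Delta_0$ is reached within*

$$(cnL)^{1+1/\nu}\log(1/\varepsilon)+cn\log(2n\chi)\tag{13}$$

*iterations, where $c$ depends only on $c_1$ and $c_2$.*

*Proof.* For every $z$,

$$0\le D(z,x_i)=D(z,x_{i+1})+D(x_{i+1},x_i)+y_i^T(z-x_{i+1}).$$

Take $z=x_{i+1}\pm tv_{i+1}$ with $t=\ell_i^{1/(1+\nu)}/L$. Then (11) and (3) give

$$t\,r_i\Delta_i\le\ell_i\Delta_{i+1}+(1/c_1-1)\ell_i\Delta_i\le\ell_i\Delta_i/c_1,$$

so that $r_i\le(L/c_1)\,\ell_i^{\nu/(1+\nu)}$. Since $w\le1+w^{(1+\nu)/(2\nu)}$ for all $w\ge0$,

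$$\frac{n+\beta}{\gamma-1}\,r_i^2\le\frac12A\,\ell_i^{\frac{2\nu}{1+\nu}}\le\frac12+\frac12A^{\frac{1+\nu}{2\nu}}\ell_i.$$

Insertion into (8) and (10) gives

$$k\le\frac k2+\frac12A^{\frac{1+\nu}{2\nu}}\Lambda_k+2(n+\beta)(\Lambda_k+\log\chi)+2n\log(\Gamma\chi),$$

which implies (12). For $\gamma=1+1/n$ we have $\Gamma=2n+1$ and $\beta\le3/(n(1-c_2)^2)$. Hence $A=O(n^2L^2)$, and (13) follows. ∎

Note that the algorithm is given none of $\nu$, $L$, $\chi$ or $f(x^*)$.

### 4.1. Results on particular classes of functions

We verify (11) for three classes. The third is an affine invariant notion of being near a quadratic, since the Bregman distance of a quadratic is symmetric. The best constant $1/\kappa$ there is the symmetry coefficient of [2].

**Lemma 4.3.** *The function $f$ is $(\nu,L)$-radially smooth in each of the following cases.*

*(i) $f$ is a convex polynomial of degree at most $d$. Here $\nu=1$ and $L=2d^2$.*

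*(ii) $f(x)=\sum_j|w_j^Tx-b_j|^q$, with $1<q<\infty$. Here $\nu=\min\{1,q-1\}$, and $L$ depends only on $q$.*

*(iii) $D(x,z)\le\kappa D(z,x)$ for all $x,z$ and some $\kappa\ge1$. Here $\nu=1/\kappa$ and $L=3\kappa$.*

*Proof.* Write $v=x-x^*$ and $\Delta=f(x)-f(x^*)=D(x,x^*)$.

(i) Markov's inequality [4] states that $\max_{[0,1]}|h'|\le2d^2\max_{[0,1]}|h|$ for polynomials $h$ of degree at most $d$. The polynomial $h(t)=f(x^*+tv)-f(x^*)$ lies between $0$ and $\Delta$ on $[0,1]$. Repeated application gives $|h^{(j)}(1)|\le L^j\Delta$. Hence, for $L|t|\le1$,

$$D(x+tv,x)=h(1+t)-h(1)-th'(1)\le\Delta\sum_{j\ge2}\frac{(L|t|)^j}{j!}\le(Lt)^2\Delta.$$

(ii) Let $D_\psi$ be the Bregman distance of $\psi(\xi)=|\xi|^q$. As $D$ is a sum of such distances between residuals, it suffices to find $c_q$ such that

$$D_\psi(\xi+t(\xi-\zeta),\xi)\le c_q|t|^{1+\nu}D_\psi(\xi,\zeta)\qquad\text{for }\xi,\zeta\in\mathbb R,\ |t|\le1.$$

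By homogeneity and symmetry we may assume $\xi-\zeta=1$. If $|\xi|\ge2$, then $\psi''$ varies by a factor of at most $3^{|q-2|}$ on $[\xi-1,\xi+1]$. The left-hand side is then at most $3^{|q-2|}t^2D_\psi(\xi,\xi-1)$.

If $|\xi|\le2$, then $D_\psi(\xi,\xi-1)$ is bounded away from zero, by strict convexity and compactness. The left-hand side is $O(|t|^{1+\nu})$, because $\psi'$ is $\nu$-Hölder continuous on $[-3,3]$.

(iii) For any $z$ and $w$, the function $\varphi(t)=D(z+tw,z)$ satisfies $D(z,z+tw)=t\varphi'(t)-\varphi(t)$. Therefore

$$(1+1/\kappa)\varphi(t)\le t\varphi'(t)\le(1+\kappa)\varphi(t).$$

Thus, for $t>0$, the quotient $\varphi(t)/t^{1+1/\kappa}$ is nondecreasing and $\varphi(t)/t^{1+\kappa}$ is nonincreasing.

The second property, with $z=x^*$ and $w=v$, gives $f(x+v/\kappa)-f(x^*)\le(1+1/\kappa)^{1+\kappa}\Delta\le4\Delta$. As $\nabla f(x)^Tv\ge0$, it follows that $D(x+v/\kappa,x)\le3\Delta$. Convexity gives $D(x-v/\kappa,x)\le D(x^*,x)/\kappa\le\Delta$. The first property, with $z=x$ and $w=\pm v$, now yields $D(x+tv,x)\le3(\kappa|t|)^{1+1/\kappa}\Delta$ for $|t|\le1/\kappa$. This implies (11). ∎

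Combining the lemma with (13) gives the following bounds.

**Corollary 4.4.** *Consider Algorithm 1 with $\gamma=1+1/n$ and Wolfe steps. Then $\Delta_k\le\varepsilon\Delta_0$ is reached within $O(K\log(1/\varepsilon)+n\log(2n\chi))$ iterations, where in the three cases of Lemma 4.3*

$$\text{(i) }K=n^2d^4,\qquad\text{(ii) }K=n^{\max\{2,\,q/(q-1)\}},\qquad\text{(iii) }K=n^{1+\kappa}.$$

*The implied constant depends only on $c_1$ and $c_2$, together with $q$ in (ii) and $\kappa$ in (iii).*

Note that the Hessian may be singular at $x^*$ in (i), and that the gradient need not be Lipschitz continuous in (ii). In (iii), an exact step satisfies

$$-g_k^Ts_k=D(x_{k+1},x_k)+D(x_k,x_{k+1})\le(1+\kappa)(\Delta_k-\Delta_{k+1}).$$

It is thus a Wolfe step with $c_1=1/(1+\kappa)$ and $c_2=0$, so exact linesearch is covered.

## 5. On the local rate with exact linesearch

With exact steps, (6) shows that $\det B_k$ grows at least geometrically. Hence $B_k$ does not approximate the Hessian, and local arguments based on bounded matrices are not available. We use instead a robust form of finite termination: if the Hessian is nearly constant, then $\delta_k$ must soon come close to $0$ or $1$. The lemma holds uniformly in $B_0$, however ill-conditioned.

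**Lemma 5.1.** *Let $\gamma>1$ and $m=(n+1)^n$. There is an $N=N(n,\gamma)>0$ with the following property. Let a symmetric $B_0\succ0$, nonzero vectors $g_0,\dots,g_m$ and positive scalars $\theta_0,\dots,\theta_{m-1}$ be given, and define $B_k,p_k,s_k,y_k,\delta_k$ as above. If $0<\eta\le1/2$ and*

$$g_{k+1}^Ts_k=0,\qquad\|y_k-s_k\|\le\epsilon\|s_k\|,\qquad\eta\le\delta_{k+1}\le1-\eta\tag{14}$$

*for $k=0,\dots,m-1$, then $\epsilon\ge\eta^N$.*

*Proof.* Let $e(\eta)$ be the smaller of $1$ and the infimum of those $\epsilon$ for which (14) can hold. We first show that $e(\eta)>0$. Otherwise, there is a sequence of instances with fixed $\eta$ and $\epsilon\to0$. All asymptotic notation refers to this sequence, and $\asymp$ means that a ratio is bounded above and away from zero.

By the definition of $\delta_k$, we have $a_k\asymp a_0$. The update has rank one, so (6) gives $B_k\preceq B_{k+1}\preceq\frac{\gamma}{(\gamma-1)\eta}B_k$. Since $y_k^Ts_k=\theta_ka_k$, we have $\|s_k\|^2\asymp\theta_ka_0$. Consequently,

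$$s_k^TB_0s_k\le\theta_k^2a_k=O(\theta_k\|s_k\|^2),\qquad y_k^TB_0^{-1}y_k=O(a_k+a_{k+1})=O(\|s_k\|^2/\theta_k).$$

Let $P_+$ and $P_-$ be the spectral projectors of $B_0$ for eigenvalues above $c\theta_k$ and below $\theta_k/c$. For a sufficiently large constant $c$, both $\|P_+s_k\|$ and $\|P_-y_k\|$ are at most $\|s_k\|/4$. Then $\|(P_++P_-)s_k\|\le(1/2+\epsilon)\|s_k\|<\|s_k\|$. Hence $B_0$ has an eigenvalue in $[\theta_k/c,c\theta_k]$.

Pass to a subsequence on which, for each $k$, the position of this eigenvalue in the ordered spectrum is fixed, and all ratios $\theta_i/\theta_j$ converge in $[0,\infty]$. Say that $i$ and $j$ have the same *level* if their limit is finite and positive. The levels are totally ordered, and there are at most $n$ of them.

Any $(n+1)^l$ consecutive indices with at most $l$ levels contain an interval whose highest level occurs in it at least $n+1$ times. This is clear for $l=1$. For $l>1$, cut the indices into $n+1$ equal blocks. Either every block contains the highest level, or induction applies to some block.

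Let $J\subseteq\{0,\dots,m-1\}$ be such an interval, let $I$ be its set of indices of highest level, and let $\sigma=\max_{k\in J}\|s_k\|$. On a further subsequence, $s_k/\sigma$ and $y_k/\sigma$ have a common limit $\hat s_k$ for each $k\in J$. For $i\in I$ we have $\hat s_i\ne0$ and $\theta_ia_0\asymp\sigma^2$.

Fix $i\in I$. We prove by induction on $j\in J$, $j>i$, that $\hat s_j^T\hat s_i=0$. Expanding $s_j^TB_js_i$ by (1) and (2) gives

$$-\theta_jg_j^Ts_i=\frac{\gamma\theta_i}{\gamma-1}y_i^Ts_j+\sum_{l=i+1}^{j-1}\frac{(u_l^Ts_j)(u_l^Ts_i)}{(\gamma-1)a_l}.\tag{15}$$

For $i<l\le j$, the orthogonality in (14) and the induction hypothesis give

$$g_l^Ts_j=-\sum_{h=l}^{j}y_h^Ts_j=O(\sigma^2),\qquad g_l^Ts_i=\sum_{h=i+1}^{l-1}y_h^Ts_i=o(\sigma^2).$$

Multiply (15) by $a_0/\sigma^4$. Since $\theta_ja_0=O(\sigma^2)$, the left-hand side and the sum tend to zero. Hence $y_i^Ts_j=o(\sigma^2)$, which completes the induction. The $\hat s_i$, $i\in I$, are thus at least $n+1$ nonzero, mutually orthogonal vectors in $\mathbb R^n$. This contradiction proves $e(\eta)>0$.

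The hypotheses are semialgebraic conditions on finitely many variables, so $e$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable is bounded by a power of that variable near infinity [3, Section 2.6]. Applied to $t\mapsto1/e(1/t)$, this gives $e(\eta)\ge\eta^N$ for small $\eta$. As $e$ is positive and nondecreasing, the bound holds on $(0,1/2]$ after increasing $N$. ∎

**Proposition 5.2.** *Consider Algorithm 1 with $\gamma>1$ and exact steps, and assume that it does not terminate. If $f$ is twice continuously differentiable near $x^*$ and $\nabla^2f(x^*)\succ0$, then $\Delta_k^{1/k}\to0$. If, in addition, $\nabla^2f$ is Lipschitz continuous near $x^*$, then*

$$\Delta_k\le\Delta_0\exp(-\tau^k)$$

*for all large $k$, where $\tau>1$ depends only on $n$ and $\gamma$.*

*Proof.* We may take $c_2=0$ and, by invariance, $\nabla^2f(x^*)=I$. The minimizer is unique, so Proposition 3.3 gives $x_k\to x^*$. Hence

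$$\epsilon_k=\sup_{j\ge k}\frac{\|y_j-s_j\|}{\|s_j\|}\to0.$$

For large $k$, the iterates lie in a ball around $x^*$ on which $\frac12I\preceq\nabla^2f\preceq2I$. There $\|y_k\|\le2\|s_k\|$ and $\|v_{k+1}\|^2\le4\Delta_k$, while (3) gives $\|s_k\|^2\le4\ell_k\Delta_k$. Thus $r_k^2\le64\ell_k$. By (8)–(10), there is a $c=c(n,\gamma)>0$ such that

$$\sum_{i=1}^k\log\frac1{\delta_i(1-\delta_i)}\le c\Lambda_k+O(1).$$

Apply Lemma 5.1 to the $m$ steps starting at $x_{im}$, with $\eta$ the smallest of the numbers $\delta_l$ and $1-\delta_l$ for $im<l\le(i+1)m$. These steps contribute at least $\log(1/\eta)\ge N^{-1}\log(1/\epsilon_{im})$ to the sum. Therefore

$$\sum_{i<j}\log\frac1{\epsilon_{im}}\le Nc\,\Lambda_{jm}+O(1).\tag{16}$$

Since $\epsilon_k\to0$ and $\Lambda_k$ is increasing, $\Lambda_k/k\to\infty$. This is the first assertion.

For a Lipschitz continuous Hessian, $\epsilon_k=O(\sqrt{\Delta_k})$, so $\log(1/\epsilon_k)\ge\Lambda_k/3$ for large $k$. Let $Z_j=\sum_{i<j}\Lambda_{im}$. As $Z_j\to\infty$, (16) gives

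$$Z_{j+1}-Z_j=\Lambda_{jm}\ge\frac{Z_j}{4Nc}$$

for large $j$. Hence $Z_j$ and $\Lambda_{jm}$ grow at least geometrically, and any $\tau$ with $1<\tau<(1+1/(4Nc))^{1/m}$ has the stated property. ∎

## 6. Failure for $\gamma<0$

We now turn to the other interval on which positive definiteness can be preserved. As in counterexamples for BFGS [6, 17], we construct a self-similar orbit and then fit a function to it.

We use the extension theorem of Azagra and Mudarra [1]. Let values $f_k$ and vectors $g_k$ be given at distinct points $x_k$. Suppose that, for some $M>0$ and all $j,k$,

$$f_j-f_k-g_k^T(x_j-x_k)\ge\frac1{2M}\|g_j-g_k\|^2.\tag{17}$$

Then some convex function on $\mathbb R^n$ with Lipschitz continuous gradient has these values and gradients.

**Proposition 6.1.** *Let $\gamma<0$. There are a strongly convex $f:\mathbb R^3\to\mathbb R$ with Lipschitz continuous gradient and a point $x_0$ such that Algorithm 1, with $B_0=I$ and exact steps, has $B_k\succ0$ for all $k$, while $x_k$ converges to a nonstationary point. The steps also satisfy (W) whenever $c_1\le1/2$.*

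*Proof.* By invariance, it suffices to give an example with some $B_0\succ0$. Let

$$\rho=\frac{11}{10},\qquad\delta=1-\gamma\rho,\qquad b=\Big(\frac{\rho\gamma}{(\gamma-1)\delta}\Big)^{1/2}.$$

Then $0<b^2\le\rho|\gamma|/(1+|\gamma|)^2\le\rho/4$. The roots of $\omega^2-b\omega+\rho b=0$ are therefore nonreal. Let $\omega$ be one of them, and put $\lambda=|\omega|$ and $\zeta=1+\mathrm i\operatorname{Re}\omega/\operatorname{Im}\omega$. We have

$$b<\lambda^2=\rho b<0.6,\quad\operatorname{Re}(\zeta\omega)=0,\quad\operatorname{Re}(\zeta\bar\omega)=b,\quad|\zeta|=\Big(1-\frac b{4\rho}\Big)^{-1/2}<1.1.\tag{18}$$

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, with inner product $\operatorname{Re}(\bar zw)$ on $\mathbb C$. For integers $k$, define

$$g_k=(1,\omega^k),\qquad x_k=(\xi\lambda^{2k},\zeta\omega^k),\qquad f_k=(\xi+\tfrac12)\lambda^{2k},$$

where $\xi=(\lambda^2-b)/(1-\lambda^2)$. For $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, (18) gives

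$$g_{k+1}^Ts_k=0,\qquad y_{k-1}^Ts_k=0,\qquad-g_k^Ts_k=y_k^Ts_k=|1-\omega|^2\lambda^{2k}>0.\tag{19}$$

We next define the matrices. Let $h_k=g_{k+1}-by_{k-1}$ and

$$E_k=\delta\Big(b^2y_{k-1}y_{k-1}^T+\frac{h_kh_k^T}{\rho-1}\Big),\qquad C_k=E_k+g_kg_k^T,\qquad B_k=\rho^{-k}C_k.$$

The vectors $g_k,y_{k-1},h_k$ span the same space as $g_k,y_{k-1},y_k$. This space is $\mathbb R^3$ since $\omega$ is not real, so $B_k\succ0$. By (19), $E_ks_k=0$, and hence $C_ks_k=(g_k^Ts_k)g_k$. It follows that $s_k$ is a positive multiple of $-B_k^{-1}g_k$ and that $a_k=\rho^k$.

To verify the update, note that $y_{k+1}=by_k-\rho by_{k-1}$, which gives $h_{k+1}=g_{k+1}-\rho by_{k-1}$. Identity (4), with $c=\rho$, $g=g_{k+1}$ and $h=by_{k-1}$, reads

$$g_{k+1}g_{k+1}^T+\frac{h_{k+1}h_{k+1}^T}{\rho-1}=\frac\rho\delta E_k.$$

Since $\delta b^2=\rho\gamma/(\gamma-1)$ and $1-\delta=\rho\gamma$, we obtain

$$C_{k+1}=\rho\Big(E_k+\frac\gamma{\gamma-1}y_ky_k^T+\gamma g_{k+1}g_{k+1}^T\Big)=\rho\Big(C_k+\frac{u_ku_k^T}{\gamma-1}\Big).$$

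The last equality is (4) with $c=\gamma$. Division by $\rho^{k+1}$ gives (1).

It remains to construct $f$. For $j,k\ge0$,

$$D_{jk}:=f_j-f_k-g_k^T(x_j-x_k)=\tfrac12(\lambda^{2j}+\lambda^{2k})-\operatorname{Re}(\zeta\omega^j\bar\omega^k).$$

Let $l=\min\{j,k\}$. If $|j-k|=1$, then (18) gives $D_{jk}/\lambda^{2l}\ge\frac12(1+\lambda^2)-b>0.2$. If $|j-k|\ge2$, then $t=\lambda^{|j-k|}<0.6$ and

$$D_{jk}/\lambda^{2l}\ge\tfrac12(1+t^2)-1.1\,t\ge0.02.$$

On the other hand, $\|x_j-x_k\|^2$ and $\|g_j-g_k\|^2$ are $O(\lambda^{2l})$, uniformly in $j$ and $k$.

Replace the data by $f_k-\frac\mu2\|x_k\|^2$ and $g_k-\mu x_k$. This replaces $D_{jk}$ by $D_{jk}-\frac\mu2\|x_j-x_k\|^2$. For small $\mu>0$ and large $M$, the new data therefore satisfy (17). Extending them and adding $\frac\mu2\|x\|^2$ gives a strongly convex $f$, with Lipschitz continuous gradient, such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for $k\ge0$.

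By (19) and strict convexity, $x_{k+1}$ is the unique result of an exact step from $x_k$. Hence the algorithm generates these iterates and matrices. We have $x_k\to0$, but $\nabla f(0)=\lim g_k=(1,0)\ne0$. Finally, $f_k-f_{k+1}=D_{k,k+1}=-\frac12g_k^Ts_k$, which gives (W). ∎

Note that three variables are needed. For exact steps, (2) gives $y_k^Tp_{k+1}=0$, which in the plane determines the search line. As long as the matrices are positive definite, the iterates on a strictly convex function of two variables are thus those for $\gamma>1$, and Proposition 3.3 applies.

## 7. Conclusion

The two intervals of positive definite rank-one updates in [8] are equivalent on quadratics but not on convex functions. A fixed $\gamma$ gives a positive definite method that converges on every differentiable convex function with bounded level sets if and only if $\gamma>1$. With $\gamma=1+1/n$, one update combines finite termination on quadratics and a local R-order larger than one, both for exact linesearch, with the data-independent linear rates of Corollary 4.4.

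Our bounds count iterations in exact arithmetic and do not count trial points within the linesearch. We have not shown that the powers of $n$ are sharp, or that the factor $\gamma^{n-1}$ in $\beta$ is necessary. The order $\tau$ is not explicit, and we do not know whether it reaches the value $2^{1/n}$ known for the classical updates [5]. It also remains open whether the function in Proposition 6.1 can be made twice continuously differentiable.
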